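\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Size-Independent Converse to the Coding Theoretic Bound on Minimum Cut
Capacity of Graphs with Independent Random Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U(\delta)$ be the probability that the minimum cut capacity of a randomly
weighted graph is below $\delta$. Wadayama and Fujii bounded it by the expected
number $\Lambda(\delta)$ of cuts of weight below $\delta$, which they obtained from
the weight distribution of an LDGM (low-density generator-matrix) code with column
weight 2. In this paper, we show that this method can be improved only by constant
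factors. There is an absolute constant $C$ such that
$U(\delta)\ge\min\{1,\Lambda(\delta/C)\}/C$ for every undirected graph with
independent non-negative edge weights and every $\delta>0$. The factor dividing
$\delta$ cannot be smaller than 2, and 2 suffices when $U(\delta)$ is below a fixed
inverse polynomial in the number of vertices. An example shows that no such constant
exists for codes with column weight up to 3.
\end{abstract}

\section{Introduction}

When the links of a network fade or fail, its minimum cut capacity $\lambda$ is a
random variable. A designer who needs capacity $\delta$ then has to estimate the
outage probability $U(\delta)=\Pr[\lambda<\delta]$. This is difficult because a graph
has exponentially many cuts, and their weights are strongly dependent.

Wadayama and Fujii \cite{WF} approached the problem through the cut space, viewed as
an LDGM code with column weight 2 \cite{HF}. They evaluated the expected number
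$\Lambda(\delta)$ of cuts of weight below $\delta$ for a weighted
Erd\H{o}s-R\'enyi ensemble, and applied the inequality $U(\delta)\le\Lambda(\delta)$.
The bound agreed well with their simulations, and they proposed using it for other
ensembles; see also \cite{FW}. It is natural to ask how much it can lose. A first
moment may be dominated by a rare event on which exponentially many cuts are light,
and in that case it says little about $U$.

Several known results limit the loss in special situations. Concentration theorems
\cite{K99a,BK} control all cuts at once when the expected connectivity exceeds the
individual edge weights by a factor of order $\log k$, where $k$ is the number of
vertices; see \cite{RSW} for random network models. For the probability of
disconnection under independent edge failures, Karger showed that the first moment is
accurate in sufficiently reliable graphs \cite{K99b,K20}. The strongest published
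form known to us gives a ratio $1+o(1)$ once the disconnection probability is below a
level $k^{-O(1/\log\log k)}$; see \cite{K20} and \cite[Lemma 2.1]{CHLP}. Thus the
first group of results restricts the weights, the second concerns only the event
$\lambda=0$, and both have hypotheses that become stronger as the network grows.

In this paper, we prove a converse with none of these restrictions. For every
undirected graph with independent non-negative weights and every $\delta>0$,
\begin{equation}\label{main}
\frac1C\min\{1,\Lambda(\delta/C)\}\le U(\delta)\le\min\{1,\Lambda(\delta)\},
\end{equation}
where $C$ is an absolute constant (Theorem \ref{thmain}). The weights need not be
bounded or identically distributed. For a random topology with a fixed number of
edges, as in \cite{WF}, the result is applied to each topology and then averaged
(Corollary \ref{cor}). The rescaling of $\delta$, which has no counterpart in the
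disconnection problem, is unavoidable: the factor must be at least 2
(Theorem \ref{thcycle}), and 2 is enough when $U(\delta)=O(k^{-30})$
(Theorem \ref{thtwo}). Finally, (\ref{main}) fails for every $C$ if columns of
weight 3 are allowed (Theorem \ref{ththree}). We do not compute a value of $C$.

The proof tilts the weights toward the rare event that produces disjoint light cuts
most cheaply. Resampling the edges that touch some of these cuts returns an exact
sample of the original network, and we show that a light cut survives the operation.
The resampling idea is adapted from work on percolation clusters, in particular that
of Gladkov and Zimin \cite{GZ}.

\section{Preliminaries}

In this section, we fix notation and reduce the counting of light cuts to the
counting of disjoint light sets.

\subsection{Notation and definitions}

A {\em network} is a finite undirected multigraph $(V,E)$ with $k=|V|\ge2$, together
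with independent random weights $w_e\in[0,\infty)$, $e\in E$. The law of $w=(w_e)$ is
denoted by $P$, and $\I[\cdot]$ is the indicator function. For disjoint
$X,Y\subset V$, let $w(X,Y)$ be the total weight of the edges between them, and put
$d_w(X)=w(X,V\setminus X)$. We use two standard facts. First,
$d_w(Z)\le d_w(X)+d_w(Y)$ if $Z$ is a Boolean combination of $X$ and $Y$. Second,
\begin{equation}\label{posi}
d_w(X\setminus Y)+d_w(Y\setminus X)\le d_w(X)+d_w(Y).
\end{equation}

Fix a root $o\in V$. Cuts correspond bijectively to non-empty sets
$X\subset V\setminus\{o\}$. With $X$ ranging over these sets, we define
\[
\lambda(w)=\min_X d_w(X),\qquad U(\delta)=\Pr[\lambda(w)<\delta],\qquad
\Lambda(\delta)=\sum_X\Pr[d_w(X)<\delta].
\]
If the graph is connected and the weights are i.i.d., then
\begin{equation}\label{enum}
\Lambda(\delta)=\sum_{v\ge1}A_v\Pr[w_1+\dots+w_v<\delta],
\end{equation}
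where $A_v$ is the number of words of Hamming weight $v$ in the cut space. The sum
subtracted from 1 in \cite[Theorem 2]{WF} is the average of $\Lambda(\delta)$ over
the simple graphs with $k$ vertices and $n$ edges.

\subsection{Cores}

A non-empty set $X\subset V\setminus\{o\}$ is {\em $\tau$-light} if $d_w(X)<\tau$. An
inclusion-minimal $\tau$-light set is a {\em $\tau$-core}. Let $\F_\tau(w)$ be the
family of $\tau$-cores, and let $M_\tau(w)=|\F_\tau(w)|$. The following lemma is
familiar from connectivity augmentation \cite{WN}.

\begin{lemma}\label{core}
The $\tau$-cores are pairwise disjoint, and $M_\tau(w)$ is the largest number of
pairwise disjoint $\tau$-light sets. Whether a given set is a $\tau$-core depends
only on the weights of the edges with an end point in that set.
\end{lemma}
\begin{IEEEproof}
If distinct cores $A$ and $B$ intersect, then $A\setminus B$ and $B\setminus A$ are
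non-empty proper subsets of $A$ and $B$. One of them is light by (\ref{posi}), which
contradicts minimality. The second claim holds because every light set contains a
core. The third holds because the definition involves $d_w(X)$ only for subsets $X$
of the given set.
\end{IEEEproof}

\subsection{Number of light cuts}

\begin{lemma}\label{gh}
Let $N$ be the number of cuts of weight below $\tau/2$. If $N\ge1$, then for some
$h\ge2$ there are $h$ pairwise disjoint non-empty subsets of $V$, each with
$d_w<\tau$, and $N\le2^{2h-3}-1$. In particular, $N\le4^{M_\tau(w)}-1$ always holds.
\end{lemma}
\begin{IEEEproof}
By the theorem of Gomory and Hu \cite{GH}, there is a tree on $V$ such that deleting
any tree edge $st$ splits $V$ into the two sides of a minimum $s$-$t$ cut. Delete the
$g$ tree edges whose cuts have weight below $\tau/2$. A cut of weight below $\tau/2$
cannot separate the ends of any remaining tree edge, so $N\le2^g-1$.

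The $g+1$ components and the deleted edges form a tree. Let $h$ of its nodes have
degree at most 2. Summing degrees gives $2g\ge h+3(g+1-h)$, that is, $g\le2h-3$. Each
of these $h$ components is an intersection of at most two sets with $d_w<\tau/2$, so
it has $d_w<\tau$. At most one of them contains the root, and hence $M_\tau\ge h-1$.
\end{IEEEproof}

\section{Converse bound by a tilted ensemble}

By Lemma \ref{gh}, it is enough to control $\E[4^{M_\tau}]$. In this section, we do
so through the binomial moments of $M_\tau$.

\subsection{Preparation}

Define the {\em growth rate}
\[
\gamma(\tau)=\max_{i\ge1}\left(\E\binom{M_\tau}{i}\right)^{1/i}.
\]
It is non-decreasing in $\tau$ and is at most $k$. For a fixed $\tau$, we write
$\gamma$, $\F(\cdot)$ and $M(\cdot)$ without $\tau$, and ``core'' means $\tau$-core.
The symbols $\F$ and $M$ alone stand for $\F(w)$ and $M(w)$. The binomial theorem
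gives
\begin{equation}\label{mgf}
\E[(1+y)^M]\le\sum_{i\ge0}(y\gamma)^i\le2\qquad\text{if }0\le y\gamma\le1/2 .
\end{equation}

Assume $\gamma>0$, and let $j$ be an index attaining the maximum. The {\em tilted
ensemble} $Q$ is the probability law
\[
Q(dw,I)=\gamma^{-j}\,\I[I\subset\F(w),\ |I|=j]\,P(dw)
\]
of a weight vector $w$ and a family $I$ of its cores. Under $Q$, the vector $w$ has
density $\gamma^{-j}\binom Mj$ with respect to $P$, and given $w$ the family $I$ is
uniform. From $(M-j)\binom Mj=(j+1)\binom M{j+1}$ and $\binom Mj\le(eM/j)^j$, we get
\begin{equation}\label{basic}
\E_Q[M]\le(1+2\gamma)j,\qquad
\E\left[\binom Mj\I[M\le z]\right]\le U(\tau)\left(\frac{ez}{j}\right)^j\quad(z>0).
\end{equation}

For a family $L$ of sets, let $\bar L$ be its union, and let $E(L)$ be the set of
edges with an end point in $\bar L$. Throughout, $w'$ has law $P$ and is independent
of $w$ and of all randomly chosen families. We define two resampled vectors:
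\begin{itemize}
\item $w^{L|J}$ equals $w'$ on $E(L)\setminus E(J)$ and $w$ elsewhere;
\item $w^{*|J}$ equals $w$ on $E(J)$ and $w'$ elsewhere.
\end{itemize}
We abbreviate $w^{L|\emptyset}$ to $w^L$. The two vectors agree on $E(L)$, so by
Lemma \ref{core} they have the same cores inside $\bar L$. Moreover, edges outside
$E(L)$ keep their weights in $w^{L|J}$, so every $Y\subset V$ satisfies
\begin{equation}\label{trim}
d_w(Y\setminus\bar L)\le d_{w^{L|J}}(Y)+w(Y\setminus\bar L,\bar L).
\end{equation}
If $L\subset\F$, the last term of (\ref{trim}) sums to at most $|L|\tau$ over any
family of pairwise disjoint sets $Y$.

\begin{lemma}\label{resample}
Let $f\ge0$ be measurable, and let $J$ and $L$ range over disjoint families of $a$
and $b$ sets, respectively. Then
\begin{align}
\sum_{J,L}\E\big[\I[J\cup L\subset\F]\,f(w^{L|J})\big]
&=\sum_J\E\Big[\I[J\subset\F]\binom{M-a}{b}f(w^{*|J})\Big],\label{idA}\\
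\sum_J\E\big[\I[J\subset\F]\,f(w^{*|J})\big]&=\E\Big[\binom Ma f(w)\Big].\label{idB}
\end{align}
In particular, $w^I$ has law $P$ under $Q$.
\end{lemma}
\begin{IEEEproof}
Fix $J$ and $L$. The event $J\cup L\subset\F$ is determined by the weights on
$E(J)\cup E(L)$. Given these weights, both $w^{L|J}$ and $w^{*|J}$ equal $w$ on
$E(J)$ and have the original product law elsewhere. We may therefore replace the
first vector by the second, and summing over $L$ gives (\ref{idA}). In the same way,
$w^{*|J}$ and $w$ have the same law given the weights on $E(J)$, which gives
(\ref{idB}). The last claim is (\ref{idA}) with $a=0$ and $b=j$.
\end{IEEEproof}

\subsection{Upper bound on the growth rate}

The next lemma says that, in a reliable network, a large growth rate doubles after a
very small increase of the threshold.

\begin{lemma}\label{double}
There are absolute constants $\epsilon_0>0$ and $\gamma_0\ge25$ with the following
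property. If $U(2\tau)\le\epsilon_0$ and $\gamma=\gamma(\tau)\ge\gamma_0$, then
$\gamma((1+\gamma^{-1/2})\tau)\ge2\gamma$.
\end{lemma}
\begin{IEEEproof}
Put $\theta=1/15000$, $m=401/\theta$ and $\epsilon_0=1/(200m^2)$, and take $\gamma_0$
large in terms of these. Write $\eta=\gamma^{-1/2}$, $\tau'=(1+\eta)\tau$,
$M'=M_{\tau'}(w)\ge M$ and $r=\gamma j$. Suppose that $\gamma(\tau')<2\gamma$.

{\em Step 1: the number of cores under $Q$.}
By (\ref{basic}), $Q[M<r/3]\le\epsilon_0$. If $M'>200r$, then
$\binom{M'-j}{j}\ge(199\gamma)^j$. Since
$\binom{M'}j\binom{M'-j}j=\binom{2j}j\binom{M'}{2j}$, we have
\[
Q[M'>200r]\le\gamma^{-j}(199\gamma)^{-j}4^j(2\gamma)^{2j}=(16/199)^j .
\]
Thus the event $\T=\{r/3\le M\le M'\le200r\}$ has $Q[\T]\ge0.9$. Put $L=I$. On $\T$,
choose pairwise disjoint $j$-element families $J_1,\dots,J_m\subset\F\setminus L$
uniformly at random. This is possible, and $M-j\ge r/4$ holds, because $\gamma_0$ is
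large. Write $w^{(i)}=w^{L|J_i}$.

{\em Step 2: each $w^{(i)}$ has many cores.}
On $\T$, a given choice of $J_i$ has conditional probability
$1/\binom{M-j}j\le(4/\gamma)^j$. We apply (\ref{idA}), the Cauchy-Schwarz inequality
and (\ref{idB}), with $a=b=j$, and obtain
\[
Q[\T,\ M(w^{(i)})\le\theta r]\le\frac{4^j}{\gamma^{2j}}
\left(\E\Big[\binom Mj^3\Big]\;\E\Big[\binom Mj\I[M\le\theta r]\Big]\right)^{1/2}.
\]
For $y=1/(7\gamma)$, we have $\binom Mj\le y^{-j}(1+y)^M$ and
$(1+y)^3\le1+1/(2\gamma)$. Hence the first expectation is at most $2(7\gamma)^{3j}$
by (\ref{mgf}). The second is at most $\epsilon_0(e\theta\gamma)^j$ by (\ref{basic}).
The probability is therefore at most
$\sqrt{2\epsilon_0}\,(16\cdot343\,e\theta)^{j/2}\le0.1/m$.

{\em Step 3: two small counts.}
Let $n_i$ be the number of cores of $w^{(i)}$ inside $\bar L$. They are also cores of
$w^{*|J_i}$. Given $w\in\T$, $w'$ and $J_i$, the family $L$ is uniform in
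$\F\setminus J_i$, so a fixed vertex lies in $\bar L$ with probability at most
$j/(M-j)\le4/\gamma$. Given $w$ alone, $J_i$ is uniform in $\F$, so (\ref{idB}) and
(\ref{basic}) give $\E_Q[\I[\T]M(w^{*|J_i})]\le\E_Q[M]\le3r$. It follows that
$\E_Q[\I[\T]n_i]\le12j$.

Let $n_0$ be the number of $\tau'$-cores of $w$ that are contained in a member of
$J_1\cup\dots\cup J_m$. Given $w\in\T$, its mean is at most $M'mj/M\le600mj$.

Recall that $w^L$ has law $P$. By Markov's inequality, with probability at least
$0.9-\epsilon_0-0.1-0.1>0$, the event $\T$ holds together with
\[
\lambda(w^L)\ge2\tau,\qquad M(w^{(i)})>\theta r\ \ (1\le i\le m),\qquad
n_0+n_1+\dots+n_m\le6120mj .
\]
Fix such an outcome.

{\em Step 4: too many disjoint light sets.}
Let $\mathcal Y_i$ consist of the cores $Y$ of $w^{(i)}$ such that $Y$ is disjoint
from $\bar J_1\cup\dots\cup\bar J_m$, $Y\not\subset\bar L$, and
$w(Y\setminus\bar L,\bar L)<\eta\tau$. The second condition excludes $n_i$ cores, and
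the third excludes at most $j/\eta$.

For the first condition, suppose that $Y$ meets $A\in J_1\cup\dots\cup J_m$. Edges
inside $A$ are not resampled, so $d_w(Y\cap A)<\tau+w(Y\cap A,V\setminus A)$. The
last term sums over $Y$ to less than $\tau$. Hence all but at most $1/\eta$ of the
non-empty sets $Y\cap A$ are $\tau'$-light for $w$, and each such set contains a
$\tau'$-core. So the first condition excludes at most $mj/\eta+n_0$ cores. For large
$\gamma_0$, we conclude that
\[
|\mathcal Y_i|\ge\theta\gamma j-(m+1)j\sqrt\gamma-6120mj\ge\theta r/2 .
\]

Let $Y\in\mathcal Y_i$ and $Y'\in\mathcal Y_{i'}$ with $i\ne i'$. Consider an edge
$uv$ with $u\in Y\cap Y'$ and $v\notin Y\cap Y'$. If $v\in\bar J_i$, the edge leaves
$Y'$ and is not in $E(J_{i'})$. If $v\in\bar J_{i'}$, it leaves $Y$ and is not in
$E(J_i)$. Otherwise it is in neither edge set, and it leaves $Y$ or $Y'$. Since
$w^{(i)}$ agrees with $w^L$ outside $E(J_i)$, and likewise for $i'$, we get
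\[
d_{w^L}(Y\cap Y')\le d_{w^{(i)}}(Y)+d_{w^{(i')}}(Y')<2\tau .
\]
As $\lambda(w^L)\ge2\tau$, the set $Y\cap Y'$ is empty.

Thus the sets $Y\setminus\bar L$, for $Y\in\mathcal Y_i$ and $1\le i\le m$, are
non-empty and pairwise disjoint. They are $\tau'$-light for $w$ by (\ref{trim}). This
gives $M'\ge m\theta r/2>200r$, which contradicts $\T$.
\end{IEEEproof}

\begin{lemma}\label{bounded}
If $U(4\tau)\le\epsilon_0$, then $\gamma(\tau)<\gamma_0$.
\end{lemma}
\begin{IEEEproof}
Suppose not, and put $\tau_0=\tau$ and $\tau_{s+1}=(1+\gamma(\tau_s)^{-1/2})\tau_s$.
Induction with Lemma \ref{double} gives $\gamma(\tau_s)\ge2^s\gamma_0$ and
$\tau_s\le\tau\exp(\gamma_0^{-1/2}\sum_{i\ge0}2^{-i/2})\le2\tau$ for all $s$. This is
impossible, since the growth rate is at most $k$.
\end{IEEEproof}

\subsection{Vanishing of the growth rate}

To use (\ref{mgf}) with $y=3$, we need a growth rate that is small and not merely
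bounded. Lemma \ref{bounded} provides a scale at which tripling the threshold hardly
changes the growth rate. At this scale, individual cores can be followed through a
resampling.

\begin{lemma}\label{small}
For every $\kappa>0$, there is $C_1\ge1$ such that, in every network and for every
$\tau>0$, the inequality $U(C_1\tau)\le1/C_1$ implies $\gamma(\tau)\le\kappa$.
\end{lemma}
\begin{IEEEproof}
{\em Step 1: choice of scale.}
Suppose not. Then for each $\nu\ge1$ there are a network and a threshold $\tau_\nu$
with $U(9^\nu\tau_\nu)\le9^{-\nu}$ and $\gamma(\tau_\nu)>\kappa$. All limits below
are taken as $\nu\to\infty$, and $\nu$ is assumed large. Lemma \ref{bounded} gives
$\gamma(3^\nu\tau_\nu)<\gamma_0$. Hence some $\tau=3^s\tau_\nu$ with $0\le s<\nu$
satisfies $\gamma(3\tau)\le(\gamma_0/\kappa)^{1/\nu}\gamma(\tau)$. Along a
subsequence, $\gamma=\gamma(\tau)$ and $\gamma'=\gamma(3\tau)$ have a common limit
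$g\in[\kappa,\gamma_0]$, and
\begin{equation}\label{tozero}
U(D\tau)\to0\qquad\text{for every fixed }D .
\end{equation}
We work in the tilted ensemble at $\tau$. By (\ref{basic}) and Markov's inequality,
\[
1/2\le Q[M\le2(1+2\gamma_0)j]\le U(\tau)\big(2e(1+2\gamma_0)/\kappa\big)^j,
\]
so $j\to\infty$. For the rest of this proof, put
\[
r=(1+g)j,\qquad M'=M_{3\tau}(w),\qquad m=\lceil2(1+g)/g\rceil,\qquad
\xi=1/(1000m^2).
\]

{\em Step 2: concentration.}
We have $\Pr[M=\ell]\binom\ell i\gamma^{-i}\le1$ for $0\le i\le\ell$. Summing over
$i$ gives $\Pr[M=\ell]\le(\ell+1)(\gamma/(1+\gamma))^\ell$. For $\ell\ge a\ge1$,
Hoeffding's inequality for the binomial distribution then yields
\[
\gamma^{-a}\binom\ell a\Pr[M=\ell]
\le(\ell+1)\binom\ell a\frac{\gamma^{\ell-a}}{(1+\gamma)^\ell}
\le(\ell+1)\exp\Big(-2\ell\Big(\frac a\ell-\frac1{1+\gamma}\Big)^2\Big).
\]
Consequently, for each $\zeta>0$ there are $c,x_0>0$ such that
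\begin{equation}\label{conc}
\gamma^{-a}\,\E\Big[\binom Ma\I[\,|M-r|\ge\zeta j\,]\Big]\le e^{-cj}
\qquad\text{for }(1-x_0)j\le a\le j .
\end{equation}
The same holds for $M'$ and $\gamma'$. Taking $a=j$, we get
$Q[|M-r|\ge\zeta j]\to0$ and $Q[M'\ge r+\zeta j]\le(\gamma'/\gamma)^je^{-cj}\to0$.
Since $M\le M'$, there is an event $\T$, determined by $w$, such that $Q[\T]\to1$
and, uniformly on $\T$,
\[
N:=M-j=gj+o(j),\qquad N':=M'-j=gj+o(j).
\]

Now take $\zeta=\xi$ in (\ref{conc}), and fix a sufficiently small constant
$x\in(0,\min\{x_0,1/2\})$. Split $I$ uniformly at random into $L$ of size
$b=\lfloor xj\rfloor$ and $J$ of size $a=j-b$. The triple $(w,J,L)$ has density
$\gamma^{-j}\I[J\cup L\subset\F]/\binom jb$. Summing over $L$, and using
(\ref{idB}) and (\ref{conc}), we find
\[
Q\big[M\le2r,\ |M(w^{*|J})-r|\ge\xi j\big]
\le\frac{(2er/b)^b}{(j/b)^b}\,\gamma^{-b}e^{-cj}
=\Big(\frac{2e(1+g)}{\gamma}\Big)^be^{-cj}\to0,
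\]
because $x$ is small. By (\ref{idA}), $w^{L|J}$ and $w^{*|J}$ have the same law under
$Q$. Let $\mathcal G$ be the event that $\T$ holds and that both $M(w^{L|J})$ and
$M(w^{*|J})$ are within $\xi j$ of $r$. Then $Q[\mathcal G]\to1$.

{\em Step 3: most cores survive the resampling of $L$.}
Call $B\in\F\setminus I$ {\em matched} if $B=Y\setminus\bar L$ for some core $Y$ of
$w^{L|J}$, and {\em unmatched} otherwise. We claim that
\begin{equation}\label{unmatched}
\E_Q\big[\I[\T]\cdot\#\{\text{unmatched cores}\}\big]\le5\xi j .
\end{equation}

Let $n_L$ be the number of cores of $w^{L|J}$, equivalently of $w^{*|J}$, inside
$\bar L$. Given $w\in\T$, $w'$ and $J$, a fixed vertex lies in $\bar L$ with
probability at most $b/(M-a)\le2x/g$. Hence
$\E_Q[\I[\mathcal G]n_L]\le(r+\xi j)2x/g\le\xi j$ for small $x$.

The members of $J$ are cores of $w^{L|J}$. From all the cores $Y$ of this vector,
discard those in $J$, those inside $\bar L$, and the at most $b$ for which
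$w(Y\setminus\bar L,\bar L)\ge\tau$. Let $\mathcal Z$ be the family of the sets
$Y\setminus\bar L$ for the remaining $Y$. These sets are pairwise disjoint, are
disjoint from $\bar I$, and are $2\tau$-light for $w$ by (\ref{trim}). On
$\mathcal G$, we have $|\mathcal Z|\ge(g-\xi)j-n_L$.

We compare $\mathcal Z$ with $\mathcal B=\F\setminus I$. For $Z\in\mathcal Z$ and
$B\in\mathcal B$, call each of the following sets an {\em atom} if it is non-empty:
\begin{itemize}
\item $Z\cap B$;
\item $Z\setminus\bar{\mathcal B}$, when $Z$ meets at most one member of $\mathcal B$;
\item $B\setminus\bar{\mathcal Z}$, when $B$ meets at most one member of $\mathcal Z$.
\end{itemize}
An atom is a Boolean combination of at most one $Z$ and one $B$, so it is
$3\tau$-light for $w$. The atoms are disjoint from each other and from the $j$
members of $I$. Thus there are at most $N'$ atoms.

Every member of $\mathcal Z$ or $\mathcal B$ is an atom or contains at least two
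atoms. Hence at least $2|\mathcal Z|-N'$ atoms belong to $\mathcal Z$, and at least
$2N-N'$ belong to $\mathcal B$. At least $2|\mathcal Z|+2N-3N'$ belong to both, and
these are matched cores. On $\mathcal G$, the number of unmatched cores is therefore
at most
\[
3N'-N-2|\mathcal Z|\le2\xi j+2n_L+o(j).
\]
The event $\T\setminus\mathcal G$ contributes $o(j)$ to the expectation, and
(\ref{unmatched}) follows.

{\em Step 4: some core is cheap to repair.}
For distinct $A,B\in\F$ and $W\subset V\setminus(A\cup B)$, define
\[
\phi_B(A,W)=\min\Big\{\tau,\ \min_{S\subset A}
\big[w'(B\cup S,A\setminus S)+w'(S,W)\big]\Big\},
\]
where $S$ may be empty. This measures the cost of repairing $B$ after $A$ is
resampled, when $B$ may absorb a piece $S$ of $A$. The function is non-decreasing in
$W$. Intersecting two optimal pieces shows that
\begin{equation}\label{subadd}
\phi_B(A,W_1\cup W_2)\le\phi_B(A,W_1)+\phi_B(A,W_2).
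\end{equation}
If $B$ is matched through $Y$, then the choice $S=Y\cap A$ gives
\begin{equation}\label{matchcost}
\sum_{A\in L}\phi_B\big(A,V\setminus(\bar I\cup B)\big)\le d_{w^{L|J}}(Y)<\tau .
\end{equation}
Indeed, the edges counted for different $A$ are distinct, they all leave $Y$, and
they all lie in $E(L)\setminus E(J)$.

Put $\phi_B(A)=\phi_B(A,V\setminus(A\cup B))$ and
$\Phi_B=\sum_{A\in\F\setminus\{B\}}\phi_B(A)$. Let $D=5m(1+g)/x$, and call $B$
{\em expensive} if $\Phi_B\ge D\tau$. This property depends only on $w$ and $w'$. Fix
$w\in\T$, $w'$ and an expensive core $B$. We show that $B$ is unmatched with
probability at least $1/(32m^2)$.

First, $B\notin I$ has probability $N/M\ge1/m$. Condition on this event. Then $L$ is
a uniform $b$-element subfamily of $\F\setminus\{B\}$, and $p=b/(M-1)$ satisfies
$p\Phi_B\ge4m\tau$. Consider
\[
\Psi=\sum_{A\in L}\phi_B\big(A,V\setminus(\bar L\cup B)\big).
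\]
For $A\in L$, (\ref{subadd}) gives
$\phi_B(A)\le\phi_B(A,V\setminus(\bar L\cup B))+\phi_B(A,\bar L\setminus A)$. Given
$A\in L$, the family $L\setminus\{A\}$ and its complement in $\F\setminus\{A,B\}$ are
both uniform, and the complement is at least as large. By monotonicity, the first
term has conditional mean at least that of the second. Hence $\Psi$ has mean at least
$p\Phi_B/2$. Since $\Psi\le\sum_{A\in L}\phi_B(A)$, its second moment is at most
$p^2\Phi_B^2+p\tau\Phi_B\le2p^2\Phi_B^2$. By the Paley-Zygmund inequality,
$\Psi\ge p\Phi_B/4\ge m\tau$ with probability at least $1/32$.

Fix such an $L$. The family $K=\F\setminus(I\cup\{B\})$ is a uniform $(N-1)$-element
subfamily of $\F\setminus(L\cup\{B\})$, and $V\setminus(\bar I\cup B)=R\cup\bar K$,
where $R=V\setminus\bar\F$. Since $m(N-1)\ge M$, consecutive blocks in a random
cyclic order give $m$ families $K_1,\dots,K_m$ that cover $\F\setminus(L\cup\{B\})$,
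each with the law of $K$. By (\ref{subadd}),
\[
m\tau\le\Psi\le\sum_{s=1}^m\sum_{A\in L}\phi_B(A,R\cup\bar K_s).
\]
One of the inner sums is always at least $\tau$. Thus (\ref{matchcost}) fails with
probability at least $1/m$, which proves the bound $1/(32m^2)$.

Together with (\ref{unmatched}), this shows that the expected number of expensive
cores on $\T$ is at most $160m^2\xi j=0.16j$. There are at least $j$ cores. Hence,
with probability at least $1/2$, the event $\T$ holds and some core is not expensive.

{\em Step 5: a light cut survives the resampling of $I$.}
Fix $w\in\T$, $w'$ and a core $B$ that is not expensive. Fewer than $D$ cores $A$
have $\phi_B(A)=\tau$. Since $N/M\to g/(1+g)\ge2/m$, the uniform family $I$ avoids
$B$ and all these cores with probability at least $m^{-(D+1)}$.

In that case, take an optimal piece $S_A\subset A$ for $\phi_B(A)$ for each $A\in I$,
and put $Y=B\cup\bigcup_{A\in I}S_A$. An edge leaving $Y$ either joins $B$ to a
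vertex outside $\bar I$, in which case it keeps its weight in $w^I$, or is counted in
$\phi_B(A)$ for some $A\in I$. Hence
\[
d_{w^I}(Y)\le d_w(B)+\Phi_B<(D+1)\tau .
\]
The set $Y$ is non-empty and avoids the root, and $w^I$ has law $P$ by
Lemma \ref{resample}. We obtain $U((D+1)\tau)\ge m^{-(D+1)}/2$. As $m$ and $D$ do not
depend on $\nu$, this contradicts (\ref{tozero}).
\end{IEEEproof}

\subsection{Distribution of the minimum cut capacity}

We can now prove the main result.

\begin{theorem}\label{thmain}
There is an absolute constant $C$ such that, for every undirected multigraph with
independent non-negative edge weights and every $\delta>0$,
\[
\frac1C\min\{1,\Lambda(\delta/C)\}\le U(\delta)\le\min\{1,\Lambda(\delta)\}.
\]
\end{theorem}
\begin{IEEEproof}
The right inequality is the union bound. For the left one, take $C_1$ from
Lemma \ref{small} with $\kappa=1/6$, and put $C=2C_1$. The claim is trivial if
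$U(\delta)>1/C_1$. If $U(\delta)=0$, then $\Lambda(\delta)=0$.

Otherwise, let $t=\lfloor1/(C_1U(\delta))\rfloor\ge1/(CU(\delta))$. Take $t$
independent copies of the network and identify their roots. The minimum cut capacity
of the new network is the minimum over the copies, so its outage probability at
$\delta$ is at most $tU(\delta)\le1/C_1$. Its growth rate at $\tau=\delta/C_1$ is
thus at most $1/6$. By Lemma \ref{gh} and (\ref{mgf}), its expected number of cuts of
weight below $\tau/2=\delta/C$ is at most $\E[4^{M_\tau}]-1\le1$. The cuts within
single copies contribute $t\Lambda(\delta/C)$ to this number. Hence
$\Lambda(\delta/C)\le1/t\le CU(\delta)$.
\end{IEEEproof}

\begin{corollary}\label{cor}
The following statements hold with the same constant $C$.
\begin{enumerate}
\item For a network and $0<\epsilon<1$, let
$\delta_U(\epsilon)=\sup\{\delta\ge0:U(\delta)\le\epsilon\}$ be the outage capacity,
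and define $\delta_\Lambda(\epsilon)$ in the same way from $\Lambda$. Then
$\delta_U(\epsilon/C)/C\le\delta_\Lambda(\epsilon)\le\delta_U(\epsilon)$.
\item Suppose that two connected graphs have cut spaces with the same Hamming weight
distribution, and carry i.i.d.\ non-negative weights with the same law. Then their
outage probabilities satisfy $U_1(\delta/C)\le C\,U_2(\delta)$.
\item Let $G$ be a random graph whose non-negative weights are independent given $G$,
such as the ensemble of \cite{WF}. Put
$\hat\Lambda(\delta)=\E[\min\{1,\Lambda_G(\delta)\}]$. Then
$\hat\Lambda(\delta/C)/C\le\Pr[\lambda<\delta]\le\hat\Lambda(\delta)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thmain}, $U(\delta)\le\epsilon/C$ implies
$\Lambda(\delta/C)\le\epsilon$, which gives 1). The two networks in 2) have the same
function $\Lambda$ by (\ref{enum}). Statement 3) is the theorem averaged over $G$.
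\end{IEEEproof}

In 3), the first moment is truncated at 1 before it is averaged over the topology.
This can only strengthen the bound of \cite{WF}, and the converse refers to this
truncated form. If edges are present independently, an absent edge is an edge of
weight zero, and Theorem \ref{thmain} applies directly to the ensemble average.

\section{Sharpness and examples}

In this section, we determine the necessary rescaling of the threshold in highly
reliable networks, and we show that the column weight cannot be increased.

\subsection{The factor two}

\begin{theorem}\label{thcycle}
Let $0<\alpha<2$ and $k\ge3$. The cycle on $k$ vertices admits i.i.d.\ positive
integer weights and a threshold $\delta$ such that $U(\delta)$ is positive and
arbitrarily small, while $\Lambda(\delta/\alpha)\ge\frac{k-1}2U(\delta)$.
\end{theorem}
\begin{IEEEproof}
Choose an integer $q\ge2$ with $q+1<2q/\alpha$. Let each weight be 1 with probability
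$p>0$ and $q$ otherwise, and put $\delta=2q$. Then $U(\delta)=1-(1-p)^k\le kp$. Each
of the $\binom k2$ pairs of edges is a cut-set, and its weight is at most
$q+1<\delta/\alpha$ with probability at least $p$. We may take $p$ as small as we
wish.
\end{IEEEproof}

Thus $\delta/C$ in Theorem \ref{thmain} cannot be replaced by $\delta/\alpha$ with
$\alpha<2$, whatever constant is placed in front. The next theorem shows that
$\Lambda(\delta/2)=O(U(\delta))$ whenever $U(\delta)=O(k^{-30})$, so that the optimal
factor in this range is exactly 2.

\begin{theorem}\label{thtwo}
In every network with $U(\delta)\le(36k^5)^{-2}$,
\[
\Lambda(\delta/2)\le U(\delta/2)+1500\,k^{15}\,U(\delta)^{3/2}.
\]
\end{theorem}
\begin{IEEEproof}
We use two known results. A weighted graph on $k$ vertices with minimum cut at least
$a>0$ has at most $k^i$ cuts of weight at most $ia/2$, for each integer $i\ge2$
\cite{KS}. If events are determined by sets of independent variables, and each
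variable belongs to at most two of the sets, then the probability of their
intersection is at most the product of the square roots of their probabilities
\cite{Finner}.

Write $U=U(\delta)$, which we may assume positive, and $p(X)=\Pr[d_w(X)<\delta]$. Put
$\beta=\ln(1/U)/\delta$, and give each edge the deterministic weight
$t_e=-\ln\E[e^{-\beta w_e}]$. For every cut,
\[
e^{-d_t(X)}=\E[e^{-\beta d_w(X)}]\le U+e^{-\beta\delta}=2U,\qquad
p(X)\le\min\{U,\ e^{-d_t(X)}/U\}.
\]
So the minimum cut for $t$ is at least $a=\ln(1/(2U))$. At most $k^4$ cuts have
$d_t\le2a$. For $i\ge4$, at most $k^{i+1}$ cuts have $ia/2<d_t\le(i+1)a/2$, and these
satisfy $\sqrt{p(X)}\le2\sqrt U(2U)^{(i-4)/4}$. Since $k(2U)^{1/4}\le1/2$, summing
over both sides of all cuts gives
\[
\sigma:=\sum_{\emptyset\ne X\subsetneq V}\sqrt{p(X)}
\le2(k^4+4k^5)\sqrt U\le9k^5\sqrt U\le1/4 .
\]
An edge leaves at most two members of a family of disjoint sets. Hence the
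probability that there are $h\ge3$ disjoint non-empty sets with $d_w<\delta$ is at
most $\sigma^h/h!$. In Lemma \ref{gh} with $\tau=\delta$, the case $h=2$ allows only
one cut of weight below $\delta/2$. Therefore
\[
\Lambda(\delta/2)\le U(\delta/2)+\sum_{h\ge3}2^{2h-3}\frac{\sigma^h}{h!}
\le U(\delta/2)+2\sigma^3,
\]
and $2\sigma^3\le1500k^{15}U^{3/2}$.
\end{IEEEproof}

\subsection{Column weight three}

Consider a binary generator matrix of full row rank, with independent non-negative
weights on its columns. The weight of a codeword is the total weight of its support.
Define $U$ and $\Lambda$ as before, with non-zero codewords in place of cuts. If
every column has at most two ones, then Theorem \ref{thmain} applies: the rows are
the non-root vertices, and a column with a single one is an edge to the root.

The following example uses the classical gap between the cutoff rate and the capacity
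of the erasure channel \cite{Gallager}.

\begin{theorem}\label{ththree}
For every integer $K\ge1$, there are a generator matrix of full row rank with column
weights at most 3, i.i.d.\ positive integer weights on its columns, and a threshold
$\delta$, such that $U(\delta)\le1/K$ and $\Lambda(\delta/K)\ge K$.
\end{theorem}
\begin{IEEEproof}
Let $s$ be large, and index the message bits $x_a$ by the non-zero vectors
$a\in\mathbb F_2^s$. For each $a$, take one unit column, with output $x_a$. For each
triple $\{a,b,a+b\}$ of distinct non-zero vectors, take $t$ columns with output
$x_a+x_b+x_{a+b}$. Call a column heavy with probability $p=1.2s/2^s$, independently.
Choose $t$ so large that, with probability at least $1-1/s$, every triple has a heavy
column.

Let $n$ be the number of columns. Give heavy columns the weight $\delta=K(n+1)$, and
the others the weight 1. A codeword has weight below $\delta$ exactly when it
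vanishes on all heavy columns, and its weight is then below $\delta/K$.

If $a\mapsto x_a$ is a non-zero linear form, its codeword is supported on $2^{s-1}$
unit columns. Hence, as $s\to\infty$,
\[
\Lambda(\delta/K)\ge(2^s-1)(1-p)^{2^{s-1}}=e^{(\ln2-0.6+o(1))s}\to\infty .
\]

On the other hand, suppose that every triple has a heavy column. Then a codeword of
weight below $\delta$ comes from a linear form that vanishes on the set $H$ of
indices of heavy unit columns. By Chebyshev's inequality, $|H|\ge1.1s$ with
probability $1-o(1)$. Given its size, $H$ is uniform, so a fixed non-zero form
vanishes on it with probability at most $2^{-|H|}$. Thus
$U(\delta)\le1/s+o(1)+2^{-0.1s}\to0$.
\end{IEEEproof}

\section{Conclusion}

We have shown that, for undirected graphs with independent weights, the expected
number of light cuts determines the lower tail of the minimum cut capacity up to
absolute constant factors in the threshold and in the probability. For i.i.d.\
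weights on a connected graph, this information is carried by the weight distribution
of the cut space, as the approach of \cite{WF} suggests. The property belongs to
column weight 2 and is lost at column weight 3.

The best constants remain open. The factor in the threshold is at least 2, and we
have proved that 2 suffices only when the outage probability is polynomially small.
It would be interesting to know whether
$U(\delta)\ge c\min\{1,\Lambda(\delta/2)\}$ holds in all networks for an absolute
constant $c>0$.

\end{document}
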